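\documentclass[reqno,12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Simplified Convex Hull Proof for Qubit Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum circuits must be routed before they can run on hardware with limited connectivity.
Integer programs for this task contain products of binary variables, and their solution time depends on how these products are linearized.
Wagner, Egger and Liers obtained a tight linearization from a convex hull theorem for Boolean quadric polytopes with choice constraints on arbitrary bipartite graphs.
Their proof analyzes the integer vertices of a relaxation and excludes fractional vertices by perturbation.
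Here, we replace this argument by a single identity: the product variables of a feasible point are themselves the weights that express it as a convex combination of binary solutions.
The proof takes a few lines and uses only the definition of the convex hull.
It also shows that the polytope is a simplex.
Furthermore, we determine exactly when two choice constraints, which the original definition treats as redundant, may be omitted.
\end{abstract}

\section{Introduction}

Many quantum processors can apply a two-qubit gate only to neighboring qubits.
A compiler must therefore move the qubits of a circuit across the chip, a task known as qubit routing.
Integer programming models of this task require that, for each gate, both qubits choose one position each and that the two positions are adjacent~\cite{Nannicini,WBLW}.
Wagner, Egger and Liers~\cite{WEL} describe the convex hull of these choices by linear equations and variable bounds.
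This is the main theoretical result of their work, stated there as Lemma~2.
They report that it halves the average solution time compared to the McCormick linearization~\cite{McCormick}.

\paragraph{Existing convex hull results.}
Products of binary variables along the edges of a graph give rise to Padberg's Boolean quadric polytope~\cite{Padberg}.
B\"armann et al.~\cite{BMS} study bipartite graphs with choice constraints on one side.
For one choice constraint on each side, Ref.~\cite{WEL} attributes the case of complete bipartite graphs to Gupte~\cite{Gupte}.
Shao and Wu~\cite[Theorem~1.1]{ShaoWu} treat several choice constraints linked by an $\alpha$-acyclic hypergraph, which includes this case.
Stargalla and Wagner~\cite{SW} describe two further polytopes that arise when routing commuting gates.

\paragraph{Existing proof methods.}
For arbitrary bipartite graphs, the only written proof we are aware of is that of Ref.~\cite{WEL}.
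First, it verifies the linear equations on binary solutions by a case distinction.
Next, it shows that integer vertices of the relaxation satisfy the product constraints.
Finally, it locates two fractional edge variables in any fractional point and perturbs the point in one of two ways, depending on whether the two edges meet.
The claim follows because a polytope is the convex hull of its vertices.
Alternatively, one could cite the complete bipartite case and pass to the face on which the variables of all non-edges vanish.
However, this only moves the work into the cited theorem.

\paragraph{Our contribution.}
We prove the theorem for all bipartite graphs by writing down the convex combination.
The proof involves no vertices of the relaxation, no perturbation, no case distinction and no cited result.
The underlying idea, reading product variables as weights of binary solutions, is classical and we do not claim it.
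It appears at the top level of the Sherali--Adams hierarchy~\cite{SA} and in the marginal polytopes of graphical models~\cite{WJ}.
Likewise, equations of the type used below are standard in partial constraint satisfaction~\cite{KHK} and compact linearization~\cite{Mallach}.
Our observation is that this idea alone proves the theorem of Ref.~\cite{WEL}.
Additionally, we correct a remark in that work according to which two of the choice constraints are always redundant.
The correction does not affect its routing model.

\paragraph{Structure.}
Section~\ref{sec:hull} states and proves the theorem and applies it to routing.
Section~\ref{sec:choice} examines the choice constraints; it is not needed for the proof.
We conclude in Section~\ref{sec:concl}.

\section{Convex Hull Description via Edge Weights}\label{sec:hull}

We first treat an arbitrary bipartite graph in Section~\ref{sec:proof}.
Afterwards, we specialize to hardware graphs in Section~\ref{sec:routing}.

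\subsection{Arbitrary Bipartite Graphs}\label{sec:proof}

Let $G=(X\,\dot\cup\,Y,E)$ be a finite bipartite graph.
We write $ij$ for an edge with $i\in X$ and $j\in Y$, and $N(\cdot)$ for the neighborhood of a vertex.
A point $(x,y,z)\in\mathbb{R}^{X\cup Y\cup E}$ has one coordinate per vertex and one per edge.
The corresponding unit vectors are $e_i$, $e_j$ and $e_{ij}$.
The system studied in Ref.~\cite{WEL} consists of product constraints and three choice constraints,
\begin{align}
  z_{ij} &= x_i\,y_j \qquad \forall\, ij\in E, \label{eq:prod}\\
  \sum_{i\in X}x_i &= 1, \label{eq:cx}\\
  \sum_{j\in Y}y_j &= 1, \label{eq:cy}\\
  \sum_{ij\in E}z_{ij} &= 1. \label{eq:cz}
\end{align}
Its binary solutions span the polytope
\[
  P(G)\coloneqq\conv\bigl\{(x,y,z)\in\{0,1\}^{X\cup Y\cup E}\mid
  \eqref{eq:prod},\eqref{eq:cx},\eqref{eq:cy},\eqref{eq:cz}\bigr\}.
\]
Ref.~\cite{WEL} regards \eqref{eq:cx} and \eqref{eq:cy} as implied and thus does not repeat them in the definition of the polytope.
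They have to be kept, see Section~\ref{sec:choice}.
The linearization uses the equations
\begin{align}
  x_i &= \sum_{j\in N(i)}z_{ij}\qquad\forall\, i\in X, \label{eq:mx}\\
  y_j &= \sum_{i\in N(j)}z_{ij}\qquad\forall\, j\in Y, \label{eq:my}
\end{align}
and its feasible set is
\[
  \tilde P(G)\coloneqq\bigl\{(x,y,z)\in[0,1]^{X\cup Y\cup E}\mid
  \eqref{eq:cx},\eqref{eq:mx},\eqref{eq:my}\bigr\}.
\]

\begin{theorem}[Wagner, Egger and Liers]\label{thm:main}
For every bipartite graph $G$, we have $\tilde P(G)=P(G)$.
\end{theorem}

\begin{proof}
For binary points, \eqref{eq:cx} and \eqref{eq:cy} select one $i\in X$ and one $j\in Y$.
Then \eqref{eq:prod} determines $z$, and \eqref{eq:cz} says that $ij$ is an edge.
Thus, $P(G)$ is the convex hull of the points $v_{ij}\coloneqq e_i+e_j+e_{ij}$ with $ij\in E$.

Read coordinate by coordinate, the vector equation
\begin{equation}\label{eq:key}
  (x,y,z)=\sum_{ij\in E}z_{ij}\,v_{ij}
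\end{equation}
is \eqref{eq:mx} on $X$, is \eqref{eq:my} on $Y$, and is trivial on $E$.
Each $v_{ij}$ is binary and satisfies \eqref{eq:cx} and \eqref{eq:key}, so the convex set $\tilde P(G)$ contains $P(G)$.
Conversely, for a point of $\tilde P(G)$, the weights $z_{ij}$ in \eqref{eq:key} are nonnegative, and by \eqref{eq:mx} they sum to $\sum_{i\in X}x_i=1$.
Hence, the point lies in $P(G)$.
\end{proof}

The proof allows isolated vertices, and also $E=\emptyset$, where both sets are empty.
Its last step uses no bounds except $z\geq0$, so all other bounds in $\tilde P(G)$ are redundant.
Moreover, the $z$-parts of the points $v_{ij}$ are distinct unit vectors.
These points are therefore linearly independent, and $P(G)$ is a simplex with $|E|$ vertices whose barycentric coordinates are the $z_{ij}$.

\subsection{Application to Qubit Routing}\label{sec:routing}

In the model of Ref.~\cite{WEL}, the hardware is a directed graph $H=(V,A)$ and the circuit is a sequence of layers $L^t$ of gates on disjoint pairs of circuit qubits.
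A binary variable $w^t_{p,i}$ places circuit qubit $p$ on $i\in V$ in layer $t$.
The product $z^t_{(p,q),(i,j)}=w^t_{p,i}\,w^t_{q,j}$ places gate $(p,q)\in L^t$ on arc $(i,j)\in A$.
Each qubit takes exactly one position and each gate exactly one arc.

For a fixed gate, these are Constraints \eqref{eq:prod}--\eqref{eq:cz} with $X=\{p\}\times V$, $Y=\{q\}\times V$ and an edge between $(p,i)$ and $(q,j)$ for each $(i,j)\in A$.
Different gates involve disjoint sets of variables, and taking convex hulls commutes with Cartesian products.
Thus, imposing the description of Theorem~\ref{thm:main} once per gate gives the convex hull of the placement constraints of all gates, which is a product of simplices.
As in Ref.~\cite{WEL}, the constraints that couple different gates or layers are not part of this polytope.

\section{Necessity of the Choice Constraints}\label{sec:choice}

Taken literally, the definition displayed in Ref.~\cite{WEL} gives the polytope
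\[
  P'(G)\coloneqq\conv\bigl\{(x,y,z)\in\{0,1\}^{X\cup Y\cup E}\mid
  \eqref{eq:prod},\eqref{eq:cz}\bigr\}.
\]
It is accompanied by the remark that \eqref{eq:cx} and \eqref{eq:cy} follow from \eqref{eq:prod} and \eqref{eq:cz}.
However, consider the path with consecutive vertices $1,2,3,4$, where $X=\{1,3\}$ and $Y=\{2,4\}$.
The point $v_{12}+e_4$ satisfies \eqref{eq:prod} and \eqref{eq:cz}, although $y_2+y_4=2$.
Since the proof in Ref.~\cite{WEL} uses \eqref{eq:cx} and \eqref{eq:cy}, and the routing polytope there imposes them explicitly, the intended polytope is $P(G)$.
For completeness, we also settle the literal statement for every graph.

\begin{lemma}\label{lem:literal}
We have $P'(G)=\tilde P(G)$ if and only if $E=\emptyset$ or every vertex of $X$ is adjacent to every vertex of $Y$.
\end{lemma}

\begin{proof}
If $E=\emptyset$, both sets are empty.
If $G$ is complete bipartite, \eqref{eq:prod} and \eqref{eq:cz} give $\bigl(\sum_{i}x_i\bigr)\bigl(\sum_{j}y_j\bigr)=1$.
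For binary points, this forces \eqref{eq:cx} and \eqref{eq:cy}.
Hence, $P'(G)=P(G)$ and Theorem~\ref{thm:main} applies.

Otherwise, some edge $ij$ has $N(j)\neq X$ or $N(i)\neq Y$.
Indeed, take a vertex $j\in Y$ that is not isolated.
If $N(j)\neq X$, any edge at $j$ will do.
If $N(j)=X$, choose $i\in X$ with $N(i)\neq Y$, which exists since $G$ is not complete bipartite.
Now pick $k$ in $X\setminus N(j)$ or in $Y\setminus N(i)$.
The three distinct vertices $i,j,k$ induce only the edge $ij$, so $v_{ij}+e_k$ is a binary solution of \eqref{eq:prod} and \eqref{eq:cz}.
It violates \eqref{eq:mx} or \eqref{eq:my} at $k$ and thus lies in $P'(G)\setminus\tilde P(G)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We gave a direct proof of the convex hull theorem of Wagner, Egger and Liers for arbitrary bipartite graphs.
There is one binary solution per edge, and the linear description says precisely that a point is the average of these solutions with weights $z$.
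This explains why the structure of the graph plays no role and identifies the polytope as a simplex.
Furthermore, we showed that the two vertex choice constraints can be dropped from the definition only for edgeless or complete bipartite graphs.
Since each single gate is already described exactly, stronger routing models must exploit the constraints that couple gates or layers.

\end{document}
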